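\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[textwidth=6in,textheight=9in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\dn}{\partial_{\mathbf n}}

\title{A short self-contained proof of uniqueness for the dynamic source
in a coupled diffusion system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Time-domain fluorescence diffuse optical tomography leads to the problem of
finding a source, piecewise constant in time, in a diffusion equation with a
Robin boundary condition. Sun, Zhang and Zhang showed that the flux on an open
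part of the boundary, observed for a finite time, determines this source. This
note gives a short proof that quotes no unique continuation theorem. One scalar
Dirichlet series reduces the problem to a single eigenfunction. One differential
inequality for its spherical harmonic coefficients shows that this eigenfunction
cannot vanish on the observed set. The proof uses only $H^1$ solutions and
applies to all square integrable sources, without the summability assumptions of
the original argument. The Lipschitz stability in a weighted norm follows in a
few lines.

\medskip
\noindent\textbf{Keywords:} inverse dynamic source problem, uniqueness,
spherical harmonics, spectral gap.

\noindent\textbf{AMS Subject Classifications:} 35R30, 35B60, 35K20.
\end{abstract}

\section{Introduction.}

\subsection{Background and mathematical model.}
In fluorescence diffuse optical tomography, light sent into a tissue
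$\Omega\subset\R^d$ excites fluorophores, and the light they emit is recorded at
the surface. If $u_e$ is the known excitation field and $\mu_f$ is the
fluorophore distribution, then the emitted field $u$ is driven by the source
$S=\mu_fu_e$:
\begin{equation}\label{pde}
\begin{cases}
(c^{-1}\partial_t+\A)u=S & \text{in }\Omega\times(0,T),\\
u=0 & \text{on }\Omega\times\{0\},\\
\B u=0 & \text{on }\partial\Omega\times(0,T).
\end{cases}
\end{equation}
Here $c>0$ is a constant, $T<\infty$, and
\[
\A v=-\nabla\cdot(\kappa(x)\nabla v)+\mu_a(x)v,\qquad \B v=\dn v+\beta v .
\]
As in \cite{SZZ}, the source is a step function of time,
\begin{equation}\label{source}
S(x,t)=\sum_{k=1}^K p_k(x)\chi_{[t_{k-1},t_k)}(t),\qquad
p_k\in L^2(\Omega),\quad 0=t_0<\dots<t_K=T .
\end{equation}
For a nonempty relatively open set $\Gamma\subset\partial\Omega$, the inverse
problem is
\begin{equation}\label{IP}
\text{to determine $p_1,\dots,p_K$ from the flux }\dn u|_{\Gamma\times(0,T)}.
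\end{equation}

Throughout, $\Omega$ is a bounded connected Lipschitz domain, $d\ge1$, the
coefficient $\kappa$ is positive and Lipschitz on $\overline\Omega$, and
$\mu_a\in L^\infty(\Omega)$. The Robin coefficient $\beta$ is a positive
constant, or a bounded function on $\partial\Omega$ with a positive lower bound.
As in \cite{SZZ}, the first Robin eigenvalue of $\A$ is positive, which is
automatic if $\mu_a\ge0$. The paper \cite{SZZ} does not list its regularity
hypotheses, but it uses $H^2$ elliptic regularity and classical unique
continuation, whose usual hypotheses imply the regularity assumed here. All
fields and sources are taken real; a complex source is split into its real and
imaginary parts.

\subsection{Literature and outline.}
Lin, Zhang and Zhang \cite{LZZ} proved uniqueness for sources of the form
\eqref{source} with a Dirichlet condition and $T=\infty$. Uniqueness for
\eqref{IP} is the main theorem of Sun, Zhang and Zhang \cite[Theorem~1]{SZZ}.
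Both papers construct a basis of $L^2(\partial\Omega)$, lift it into $\Omega$ to
approximate point masses, and solve auxiliary parabolic problems to obtain a
pointwise series for the flux. This requires three convergence hypotheses on the
unknown source \cite[Assumption~2.4]{SZZ}. The last step rests on the unique
continuation theorem for elliptic equations, which is quoted.

Two shorter routes to results of this type are known. One differentiates in time
and quotes parabolic unique continuation from lateral Cauchy data; a recent
example is \cite[Lemma~3.3]{LLQW}. The other, which goes back to Fattorini
\cite{Fat}, uses analyticity in time to pass to eigenfunctions (see also
\cite[Proposition~A.1]{GLMO}) and then quotes elliptic unique continuation; a
version for source problems is in \cite{KSXY}. In both routes the difficulty
lies in the quoted theorem. That theorem is usually proved by a Carleman
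estimate (see \cite{BV} for a streamlined elliptic account) or by a frequency
function \cite{GL}.

This note follows Fattorini's route and replaces the quoted theorem by a direct
argument. Since $\kappa$ is scalar, an eigenfunction satisfies a differential
inequality for the ordinary Laplacian. In spherical harmonics this becomes a
system $ry_i'=m_iy_i+f_i$ with \emph{integer} exponents $m_i$ and a small
coupling $f_i$. For a solution that starts from zero, the modes with $m_i\le N$
can never outweigh those with $m_i>N$. Letting $N\to\infty$ shows that the
solution is zero.

The ingredients have a long history. Spherical harmonics were used for unique
continuation by M\"uller \cite{Mul} and by Hartman and Wintner \cite{HW}. The
closest earlier idea is that of Lax \cite{Lax}, who studied the local behavior
of elliptic solutions through an abstract differential equation with spectral
gaps. The comparison of high and low modes is the invariant cone argument from
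the theory of inertial manifolds \cite{MS}, \cite[Section~2.7]{Zel}. Extension
by zero across $\Gamma$ is standard and appears in \cite[Lemma~2.1]{LZZ}. In
particular, the statements of Lemmas \ref{lem:ucp} and \ref{lem:eig} below are
classical. The contribution here is to combine these ideas into a complete
elementary proof.

Section \ref{sec:pre} recalls the textbook facts that are used and proves that
no eigenfunction vanishes on $\Gamma$. Section \ref{sec:main} proves uniqueness
(Theorem \ref{thm:uniq}) and deduces the weighted stability (Theorem
\ref{thm:stab}). The neural network method of \cite{SZZ} and its error analysis
are not considered.

\section{Preliminaries.}\label{sec:pre}

\subsection{Eigensystems of $\A$ and of the sphere.}
Write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\Omega)$ and for
the induced duality between $H^1(\Omega)^*$ and $H^1(\Omega)$. The trace map
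$H^1(\Omega)\to L^2(\partial\Omega)$ is bounded, and
\[
a(v,z)=\int_\Omega(\kappa\nabla v\cdot\nabla z+\mu_avz)
+\int_{\partial\Omega}\beta\kappa vz
\]
is an equivalent inner product on $H^1(\Omega)$. There are numbers
$0<\lambda_1\le\lambda_2\le\dots\to\infty$ and an orthonormal basis
$\{\varphi_n\}$ of $L^2(\Omega)$ such that
$a(\varphi_n,v)=\lambda_n\langle\varphi_n,v\rangle$ for all $v\in H^1(\Omega)$.
The functions $\lambda_n^{-1/2}\varphi_n$ form an orthonormal basis of
$(H^1(\Omega),a)$.

Problem \eqref{pde} has a unique weak solution
$u\in L^2(0,T;H^1(\Omega))\cap H^1(0,T;H^1(\Omega)^*)$, defined by $u(0)=0$ and
\begin{equation}\label{weak}
c^{-1}\langle\partial_tu,v\rangle+a(u,v)=\langle S,v\rangle
\quad\text{for all }v\in H^1(\Omega)\text{ and a.e. }t;
\end{equation}
see \cite[Chapter~3]{LM}. By the Robin condition its flux is
$\dn u=-\beta u$. So the flux vanishes on $\Gamma$ exactly when the trace of $u$
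does.

Let $\Sp$ be the unit sphere of $\R^d$, $d\ge3$. The space $L^2(\Sp)$ has an
orthonormal basis of spherical harmonics $Y_j$, with
\[
-\Delta_\Sp Y_j=\ell_j(\ell_j+d-2)Y_j,\qquad \ell_j\in\{0,1,2,\dots\};
\]
see \cite[Chapter~IV]{SW}. If $v=\sum_jv_jY_j\in H^1(\Sp)$, then
$\int_\Sp|\nabla_\Sp v|^2=\sum_j\ell_j(\ell_j+d-2)v_j^2$.

\subsection{Comparison of high and low modes.}
The following lemma is the core of the proof. The exponents $m_i$ may be
unbounded above, so Gronwall's inequality does not apply to it.

\begin{lemma}\label{lem:ode}
Let $0<\rho<R$, and let $\{y_i\}$ be a countable family of locally absolutely
continuous functions on $(0,R)$ that vanish on $(0,\rho)$, with
$\sum_iy_i^2\in L^1(0,R)$. Suppose that, almost everywhere,
\[
ry_i'=m_iy_i+f_i\quad\text{with constants }m_i\in\mathbb Z,
\qquad \sum_if_i^2\le\frac14\sum_iy_i^2 .
\]
Then all $y_i$ vanish on $(0,R)$.
\end{lemma}

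\begin{proof}
Fix $N\in\mathbb N$. Put $\sigma_i=1$ if $m_i>N$ and $\sigma_i=-1$ otherwise.
The integer $2m_i-2N-1$ is odd and has sign $\sigma_i$, so
\[
r^{2N+2}\big(\sigma_ir^{-2N-1}y_i^2\big)'
=|2m_i-2N-1|\,y_i^2+2\sigma_iy_if_i
\ge y_i^2-2|y_if_i|
\ge\tfrac12y_i^2-2f_i^2 .
\]
Take $r\in(\rho,R)$ with $\sum_iy_i(r)^2<\infty$. Integrating each inequality
and then summing gives
\[
r^{-2N-1}\sum_i\sigma_iy_i(r)^2
\ge\int_\rho^r s^{-2N-2}\sum_i\big(\tfrac12y_i(s)^2-2f_i(s)^2\big)\,ds\ge0,
\]
where all sums and integrals converge absolutely. In other words,
\[
\sum_{m_i\le N}y_i(r)^2\le\sum_{m_i>N}y_i(r)^2 .
\]
As $N\to\infty$, the left side tends to $\sum_iy_i(r)^2$ and the right side
tends to $0$. Hence each $y_i$ vanishes almost everywhere, and by continuity
everywhere.
\end{proof}

\subsection{Nonvanishing of eigenfunctions on $\Gamma$.}

\begin{lemma}\label{lem:ucp}
Let $G\subset\R^d$ be open and connected. Let $w\in H^1(G)$ have distributional
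Laplacian $\Delta w\in L^2(G)$, with
\begin{equation}\label{ineq}
|\Delta w|^2\le M^2(w^2+|\nabla w|^2)\quad\text{a.e. in }G
\end{equation}
for some $M\ge1$. If $w$ vanishes on a nonempty open subset of $G$, then $w=0$.
\end{lemma}

\begin{proof}
We may assume $d\ge3$, since otherwise we can regard $w$ as a function on
$G\times(0,1)^2$ that does not depend on the last two variables. It suffices to
prove the following claim:
\begin{center}
if $w=0$ near $z$, $B(z,R)\subset G$ and $R\le1/(5M)$, then $w=0$ on $B(z,R)$.
\end{center}
Indeed, the set of points near which $w$ vanishes is open and nonempty, and the
claim makes it closed in $G$.

Use polar coordinates $x=z+r\theta$, and put $D=r\partial_r$,
$\gamma=(d-2)/2\ge\frac12$ and $\nu_j=\ell_j+\gamma$. Then
\[
r^2\Delta=(D+\gamma)^2-(\gamma^2-\Delta_\Sp),\qquad
(\gamma^2-\Delta_\Sp)Y_j=\nu_j^2Y_j .
\]
Let $w_j(r)$ and $f_j(r)$ be the coefficients of $w$ and $r^2\Delta w$ in the
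basis $\{Y_j\}$. Testing $\Delta w$ against $\eta(r)Y_j(\theta)$, with
$\eta\in C_c^\infty(0,R)$, gives
\[
(D+\gamma)^2w_j-\nu_j^2w_j=f_j
\]
in the sense of distributions. In particular
$w_j\in H^2_{\mathrm{loc}}(0,R)$. Factoring this equation, we see that
\[
y_j^\pm=(D+\gamma\pm\nu_j)w_j\qquad\text{satisfies}\qquad
Dy_j^\pm=(-\gamma\pm\nu_j)y_j^\pm+f_j .
\]
The exponents $-\gamma\pm\nu_j$ are the integers $\ell_j$ and $2-d-\ell_j$, and
all $y_j^\pm$ vanish on a common interval $(0,\rho)$. By Parseval's identity,
for a.e.\ $r$,
\begin{equation}\label{parseval}
E(r):=\sum_{j,\pm}y_j^\pm(r)^2
=2\int_\Sp\Big((Dw+\gamma w)^2+\gamma^2w^2+|\nabla_\Sp w|^2\Big)\,d\theta .
\end{equation}
Since $w\in H^1$ vanishes near $z$, this shows that $E\in L^1(0,R)$. Moreover,
\[
r^2|\nabla w|^2=(Dw)^2+|\nabla_\Sp w|^2,\qquad
(Dw)^2\le2(Dw+\gamma w)^2+2\gamma^2w^2,\qquad w^2\le4\gamma^2w^2,
\]
so $\int_\Sp(w^2+r^2|\nabla w|^2)\,d\theta\le3E$. By \eqref{ineq} and
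$r\le1/(5M)\le1$,
\[
\sum_{j,\pm}f_j^2=2r^4\int_\Sp|\Delta w|^2\,d\theta
\le2M^2r^2\int_\Sp(w^2+r^2|\nabla w|^2)\,d\theta
\le\frac6{25}E\le\frac14E .
\]
Lemma \ref{lem:ode} gives $E=0$, and the claim follows from \eqref{parseval}.
\end{proof}

\begin{lemma}\label{lem:eig}
Let $\lambda\in\R$ and $\varphi\in H^1(\Omega)$ satisfy
$a(\varphi,v)=\lambda\langle\varphi,v\rangle$ for all $v\in H^1(\Omega)$. If
$\varphi=0$ on $\Gamma$, then $\varphi=0$ in $\Omega$.
\end{lemma}

\begin{proof}
Choose an open ball $B$ centered on $\Gamma$ with
$B\cap\partial\Omega\subset\Gamma$. Let $w$ be the extension of $\varphi$ by
zero to the connected open set $G=\Omega\cup B$. For every
$\eta\in C_c^\infty(G)$, the product $\varphi\eta$ has zero trace on all of
$\partial\Omega$. Integration by parts therefore shows that $w\in H^1(G)$, with
$\nabla w$ the zero extension of $\nabla\varphi$. For the same reason the
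boundary term in $a(\varphi,\eta/\kappa)$ vanishes, and the choice
$v=\eta/\kappa$ gives
\[
\int_G\nabla w\cdot\nabla\eta
=\int_\Omega\frac{\nabla\kappa\cdot\nabla\varphi+(\lambda-\mu_a)\varphi}
{\kappa}\,\eta .
\]
Thus $\Delta w\in L^2(G)$ and \eqref{ineq} holds. As $\Omega$ is Lipschitz, the
open set $B\setminus\overline\Omega$ is nonempty. Since $w$ vanishes there,
Lemma \ref{lem:ucp} gives $w=0$.
\end{proof}

\section{Uniqueness and conditional stability.}\label{sec:main}

\subsection{Representation of the data and uniqueness.}
No pointwise formula for the data is needed. A weighted average over $\Gamma$ is
enough, and its series converges absolutely for every $L^2$ source.

\begin{lemma}\label{lem:rep}
Let $u$ solve \eqref{pde} with the source \eqref{source}, where
$p_1=\dots=p_{k-1}=0$. For $\omega\in L^2(\Gamma)$ put
$b_n=\lambda_n^{-1}\langle p_k,\varphi_n\rangle\int_\Gamma\omega\varphi_n$. Then
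$\sum_n|b_n|<\infty$ and
\begin{equation}\label{rep}
\int_\Gamma\omega\,u(\cdot,t_{k-1}+t)=\sum_{n=1}^\infty b_n(1-e^{-c\lambda_nt})
\quad\text{for a.e. }t\in(0,t_k-t_{k-1}).
\end{equation}
\end{lemma}

\begin{proof}
Take $v=\varphi_n$ in \eqref{weak}. Solving the resulting scalar equation gives
\[
\langle u(\cdot,t_{k-1}+t),\varphi_n\rangle
=\lambda_n^{-1}(1-e^{-c\lambda_nt})\langle p_k,\varphi_n\rangle .
\]
For a.e.\ $t$ the eigenfunction expansion of $u$ converges in $H^1(\Omega)$, and
the functional $v\mapsto\int_\Gamma\omega v$ is bounded on $H^1(\Omega)$. This
proves \eqref{rep}. By Bessel's inequality in $(H^1(\Omega),a)$, the sequence
$\lambda_n^{-1/2}\int_\Gamma\omega\varphi_n$ is square summable. So is
$\lambda_n^{-1/2}\langle p_k,\varphi_n\rangle$, and $b_n$ is the product of the
two.
\end{proof}

We can now prove \cite[Theorem~1]{SZZ}.

\begin{theorem}\label{thm:uniq}
Let $u$ and $\tilde u$ solve \eqref{pde} with sources of the form
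\eqref{source}, whose components are $p_k\in L^2(\Omega)$ and
$\tilde p_k\in L^2(\Omega)$. If $\dn u=\dn\tilde u$ on $\Gamma\times(0,T)$, then
$p_k=\tilde p_k$ for $k=1,\dots,K$.
\end{theorem}

\begin{proof}
By linearity we may assume that all $\tilde p_k$ are zero. The Robin condition
then gives $u=0$ on $\Gamma\times(0,T)$. Suppose that some $p_k$ is nonzero, and
take the first such $k$. Let $\lambda$ be the smallest eigenvalue for which
\[
\varphi=\sum_{\lambda_n=\lambda}\langle p_k,\varphi_n\rangle\varphi_n\ne0 .
\]
Apply Lemma \ref{lem:rep} with $\omega=\varphi|_\Gamma$, and let $F(t)$ denote
the series in \eqref{rep}. Since $\sum_n|b_n|<\infty$, the function $F$ is
holomorphic on $\{\operatorname{Re}t>0\}$. It vanishes on $(0,t_k-t_{k-1})$, and
hence identically. As $b_n=0$ for $\lambda_n<\lambda$, we have for all $t>0$
\[
0=e^{c\lambda t}\big(F(2t)-F(t)\big)
=\sum_{\lambda_n\ge\lambda}b_n\,e^{-c(\lambda_n-\lambda)t}
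\big(1-e^{-c\lambda_nt}\big).
\]
Letting $t\to\infty$, dominated convergence gives
\[
0=\sum_{\lambda_n=\lambda}b_n=\lambda^{-1}\int_\Gamma\varphi^2 .
\]
So the nonzero eigenfunction $\varphi$ vanishes on $\Gamma$, which contradicts
Lemma \ref{lem:eig}.
\end{proof}

\begin{remark}
The time mesh need not be known. Applying Theorem \ref{thm:uniq} to a common
refinement shows that two step sources on different meshes coincide if they
produce the same data.
\end{remark}

\begin{remark}
Every proof of Theorem \ref{thm:uniq} also proves Lemma \ref{lem:eig}. Indeed,
if an eigenfunction $\varphi$ vanished on $\Gamma$, then the source $S=\varphi$
would give $u=\lambda^{-1}(1-e^{-c\lambda t})\varphi$ and zero data. Conversely,
the Lipschitz continuity of $\kappa$ was used only in Lemma \ref{lem:eig}. So
for any positive $\kappa\in C(\overline\Omega)$, the argument above shows that
uniqueness holds if and only if no eigenfunction vanishes on $\Gamma$.
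\end{remark}

\subsection{Lipschitz stability in the weighted norm.}
For $\omega\in L^2(\Gamma\times(0,T))$, extended by zero to
$\partial\Omega\times(0,T)$, let $\psi[\omega]$ be the weak solution of the
adjoint problem
\[
(-c^{-1}\partial_t+\A)\psi=0,\qquad \psi(\cdot,T)=0,\qquad \B\psi=\omega .
\]
It lies in the same space as $u$ and satisfies
\begin{equation}\label{adj}
-c^{-1}\langle\partial_t\psi,v\rangle+a(\psi,v)=\int_\Gamma\kappa\omega v
\quad\text{for all }v\in H^1(\Omega)\text{ and a.e. }t .
\end{equation}
For $\vec p=(p_1,\dots,p_K)$ with source $S$, the weighted norm of
\cite[Section~3.2]{SZZ} is
\[
\|\vec p\|_{\mathcal L}=\sup\Big\{\Big|\int_0^T\langle S,\psi[\omega]\rangle\,dt
\Big| : \|\omega\|_{L^2(\Gamma\times(0,T))}=1\Big\}.
\]

\begin{theorem}\label{thm:stab}
The function $\|\cdot\|_{\mathcal L}$ is a norm on $L^2(\Omega)^K$. If $u$ and
$\tilde u$ are the solutions corresponding to $\vec p$ and $\vec{\tilde p}$,
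then
\[
\|\vec p-\vec{\tilde p}\|_{\mathcal L}
=\Big\|\frac\kappa\beta\,\dn(u-\tilde u)\Big\|_{L^2(\Gamma\times(0,T))}
\le\Big\|\frac\kappa\beta\Big\|_{L^\infty(\Gamma)}
\|\dn(u-\tilde u)\|_{L^2(\Gamma\times(0,T))}.
\]
\end{theorem}

\begin{proof}
Again assume $\vec{\tilde p}=0$. Take $v=\psi$ in \eqref{weak} and $v=u$ in
\eqref{adj}, subtract, and integrate in time. Since $u(0)=\psi(T)=0$,
\[
\int_0^T\langle S,\psi[\omega]\rangle\,dt
=\int_0^T\!\!\int_\Gamma\kappa\omega u
=-\int_0^T\!\!\int_\Gamma\frac\kappa\beta\,\omega\,\dn u .
\]
Taking the supremum over $\omega$ gives the equality, and the inequality
follows. The map $\vec p\mapsto\dn u|_{\Gamma\times(0,T)}$ is linear, and it is
injective by Theorem \ref{thm:uniq}. Hence $\|\cdot\|_{\mathcal L}$ is a norm.
\end{proof}

\begin{remark}
In \cite[Theorem~2]{SZZ} the constant is $1$, because the boundary terms there
are written without the factors $\kappa$ and $\beta$. That constant is obtained,
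with equality, if the adjoint boundary condition is normalized as
$\kappa\B\psi=\beta\omega$.
\end{remark}

\section{Conclusion and remark.}
Uniqueness for \eqref{IP} follows from two limits: $t\to\infty$ isolates one
eigenfunction, and $N\to\infty$ shows that it cannot vanish on $\Gamma$.
Compared with \cite{SZZ}, the proof drops the boundary basis, the approximate
point masses, the auxiliary parabolic problems and the convergence hypotheses.
Compared with the shorter known routes, it proves the continuation step instead
of quoting it. That step uses no Carleman estimate, Rellich identity, cutoff
function or elliptic regularity theorem. It does use that $\kappa$ is scalar, as
it is in the model. For matrix coefficients one still needs methods such as
those of \cite{BV,GL}.

\end{document}
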